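\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} #2\par\smallskip}
\DeclareMathOperator{\supp}{supp}

\title{\bf Separable growth laws that hide spheroidal crystals\\ from the chord length distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which size-dependent growth laws allow the Particle Size Distributions (PSDs) of finitely many species of spheroidal crystals to be recovered from their common Chord Length Distribution (CLD). The growth rates are $f(t)h_i(r)$, with $h_i$ continuous and nowhere zero. Species of equal shape grow at different rates, seeds and nucleation are unknown, and no crystal crosses the maximal size. We prove that the only obstruction to approximate observability in every positive time is a signed population with zero CLD that evolves by pure dilation, on intervals where $h_i(r)=cr$. Such populations also determine the minimal observation time, which we compute for two shapes when each $h_i(r)/r$ is analytic or monotone. Beyond this time, the Back and Forth Nudging (BFN) algorithm converges.
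\end{abstract}

\section{Introduction}

A probe immersed in a crystallizer records lengths of chords, whereas the quantity of interest is the Particle Size Distribution (PSD). For particles of a single shape, passing from the Chord Length Distribution (CLD) to the PSD is a static inverse problem \cite{Agimelen,BS1}, close to those of stereology \cite{JJV}. For a mixture of shapes, one CLD is in general not enough, and one hopes that growth supplies the missing information.

This approach is due to Brivadis and Sacchelli. In \cite{BS1}, they modeled the CLD of spheroids and proved observability for spheres mixed with one prolate shape, under size-independent growth. In \cite{BS2}, they considered two spheroidal shapes of eccentricities $\eta_1,\eta_2$, with growth rates $g_if(t)h(r)$. Their model is well posed for Lipschitz $h$ of constant sign. Their observability theorem, the strongest we know for this model, requires $h(r)=r^{-m}$ with $m\in\mathbb N$, data in $H^2$, and a geometric condition on the nucleation radii that can be written
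\begin{equation}\label{geom}
r_1^{\min}\min(1,\eta_1)\neq r_2^{\min}\min(1,\eta_2).
\end{equation}
The proof uses a recursion between moments that is specific to power laws. This raises the question of which growth laws reveal the shapes and which ones hide them.

One law is clearly uninformative. If $h(r)=cr$ for all species, the population is only dilated, and every later CLD is a rescaled copy of the first. We show that this mechanism accounts for every loss of observability:
\textit{(i)} for any number of species and continuous nowhere zero laws $h_i$, the minimal observation time is the longest time during which an element of the kernel of the static CLD operator can evolve by pure dilation (Theorem~\ref{th:main});
\textit{(ii)} in particular, the model of \cite{BS2} is observable whenever $h(r)/r$ is constant on no interval, for any number of distinct pairs $(\eta_i,g_i)$, for $L^2$ data and without \eqref{geom} (Corollary~\ref{cor});
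\textit{(iii)} for two shapes and analytic or monotone $h_i(r)/r$, the minimal time has a closed form (Theorem~\ref{th:two}).

Observability of populations is related to tomography \cite{Zeng}, where uniqueness from limited data is commonly obtained from analytic support theorems \cite{BQ,MST}. These do not apply to laws that are merely continuous. We rely instead on Titchmarsh's convolution theorem \cite{Titchmarsh} and on linear algebra over a ring of convolutions in time, as in Mikusi\'nski's operational calculus \cite{Mikusinski}.

\section{Evolution model and CLD}

Species $i\in\{1,\dots,N\}$ consists of spheroids with semi-axes $r,r,\eta_ir$, where $\eta_i>0$ is fixed and $r$ ranges over $I_i=[r_i^{\min},r_i^{\max}]\subset(0,\infty)$. We write $\eta_i^-=\min(1,\eta_i)$ and $\eta_i^+=\max(1,\eta_i)$. The growth rate is
\[
G_i(t,r)=f(t)h_i(r),
\]
where $f\in C^0([0,T])$ is not identically zero and $h_i\in C^0(I_i)$ has no zero. The signs of the $h_i$ may differ. Throughout, we assume that
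\begin{equation}\label{distinct}
i\neq j\ \text{ and }\ \eta_i=\eta_j\quad\Longrightarrow\quad h_i(r)\neq h_j(r)\ \text{ for all }r\in I_i\cap I_j .
\end{equation}
For $h_i=g_ih$, this holds if the pairs $(\eta_i,g_i)$ are distinct.

We treat together the population balance of \cite{BS2}, indexed by $\sigma=0$, and its conservative version, indexed by $\sigma=1$:
\begin{equation}\label{pde}
\partial_t\psi_i+G_i\partial_r\psi_i=0\quad(\sigma=0),
\qquad
\partial_t\psi_i+\partial_r(G_i\psi_i)=0\quad(\sigma=1).
\end{equation}
The initial PSD and the boundary value at $r_i^{\min}$ are unknown. As in \cite{BS2}, we impose $\psi_i(t,r_i^{\max})=0$.

Let $F$ be the primitive of $f$ with minimum $0$, and set $\Theta=\max F>0$. Thus $\Theta=\int_0^Tf$ when $f\geq0$. Let $\tau_i$ be a primitive of $1/h_i$. Solutions are understood along characteristics:
\begin{equation}\label{sol}
\psi_i(t,r)=|h_i(r)|^{-\sigma}\,U_i\big(F(t)-\tau_i(r)\big).
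\end{equation}
We call the argument of $U_i$ a \emph{label}. The labels that visit $I_i$ without meeting $r_i^{\max}$ form the interval
\[
\mathcal L_i=\big([0,\Theta]-\tau_i(I_i)\big)\setminus\big([0,\Theta]-\tau_i(r_i^{\max})\big).
\]
The unknown is $U=(U_i)\in X=\prod_iL^2(\mathcal L_i)$, extended by zero. It encodes both the seeds and the nucleation.

Following \cite{BS1,BS2}, the measurement is the cumulative CLD $Q(t)=\K\psi(t)$, where
\begin{equation}\label{cld}
\K\psi(\ell)=\sum_{i=1}^N\int_{I_i}\mathbb E\Bigg[1-\sqrt{\Big(1-\frac{\ell^2\alpha_{\eta_i}}{4r^2}\Big)_+}\,\Bigg]\psi_i(r)\dd r,
\qquad
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi .
\end{equation}
The orientation $(\phi,\theta)\in[0,2\pi]\times[0,\pi]$ has law $\frac{\sin\theta}{4\pi}\dd\phi\dd\theta$. For the sensor, a crystal is therefore a sphere of random radius $r\alpha_\eta^{-1/2}$. Let $P_\eta$ be the law of $\log\alpha_\eta^{-1/2}$, so that $P_1=\delta_0$.

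\begin{lemma}\label{lem:density}
For $\eta\neq1$, the support of $P_\eta$ is $[\log\eta^-,\log\eta^+]$, and its density at $\log s$ is
\begin{equation}\label{density}
\frac2\pi\,\frac{\Lambda(\eta,s)}{\sqrt{(s^2-1)(\eta^2-1)}},
\qquad
\Lambda(\eta,s)=\int_0^{\pi/2}\sqrt{\eta^2\cos^2\beta+s^2\sin^2\beta}\dd\beta .
\end{equation}
\end{lemma}

\begin{proof}
The variable $q=|\cos\theta|$ is uniform on $[0,1]$. Put $B=\eta^2+(1-\eta^2)q^2$. Given $q$, the variable $\alpha_\eta$ follows the arcsine law between $1$ and $1/B$. Hence $\log\alpha_\eta^{-1/2}$ has conditional density
\[
\frac2\pi\sqrt{\frac{B}{(s^2-1)(B-s^2)}}
\]
at $\log s$ if $q<q_0$, where $q_0^2=(\eta^2-s^2)/(\eta^2-1)$, and zero otherwise. Since $B-s^2=(\eta^2-1)(q_0^2-q^2)$, integrating with $q=q_0\sin\beta$ gives \eqref{density}.
\end{proof}

\section{Observability analysis}

The system is \emph{approximately observable} if $U=0$ is the only element of $X$ for which $Q$ vanishes on $[0,T]$. To describe the obstruction, let $\Omega_i(c)$ denote the interior of $\{r\in I_i:h_i(r)=cr\}$.

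\begin{definition}
A \emph{hidden profile} of rate $c\neq0$ and duration $d\geq0$ is a nonzero family $\varphi=(\varphi_i)$ of smooth compactly supported functions such that
\[
\K\varphi=0,\qquad e^{ct}\supp\varphi_i\subset\Omega_i(c)\quad\text{for all $i$ and all }t\in[0,d].
\]
We denote by $\Theta^*$ the supremum of the durations of hidden profiles, with $\Theta^*=0$ if there is none.
\end{definition}

The number $\Theta^*$ depends only on the static operator $\K$ and on the intervals where the laws are linear. By compactness of the supports, it is positive as soon as a hidden profile exists.

\begin{theorem}\label{th:main}
Assume \eqref{distinct}. The system is approximately observable if $\Theta>\Theta^*$, and it is not if $\Theta<\Theta^*$. In particular, it is approximately observable for every $\Theta>0$ if and only if there is no hidden profile.
\end{theorem}

\begin{corollary}\label{cor}
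Let $h_i=g_ih$, with $g_i\neq0$ and $h$ continuous and nowhere zero. If $h(r)/r$ is constant on no interval, then the system is approximately observable for all $N$, all distinct pairs $(\eta_i,g_i)$, all size ranges and all $\Theta>0$.

Conversely, if $h(r)/r$ is constant on an interval of $I_1\cap I_2$, then observability fails for $g_1=g_2$, distinct $\eta_1,\eta_2$ close to $1$, and small $\Theta$.
\end{corollary}

\begin{theorem}\label{th:two}
Let $N=2$ and $\eta_1\neq\eta_2$. Assume that each nonempty $\Omega_i(c)$ is an interval $(\underline r_i(c),\overline r_i(c))$, as happens if $h_i(r)/r$ is analytic or monotone. Then
\begin{equation}\label{formula}
\Theta^*=\sup_c\ \frac1{|c|}\log^+
\frac{\min\{\overline r_1(c)/\eta_2^+,\ \overline r_2(c)/\eta_1^+\}}
{\max\{\underline r_1(c)/\eta_2^-,\ \underline r_2(c)/\eta_1^-\}},
\end{equation}
where $\log^+=\max(\log,0)$. The supremum is over the $c$ for which both intervals are nonempty, and is $0$ if there is no such $c$.
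\end{theorem}

\begin{remark}
Corollary~\ref{cor} covers the laws $r^{-m}$ of \cite{BS2} and shows that \eqref{geom} is not necessary. For general laws it is not sufficient either. Take $\eta_1=1/2$, $\eta_2=2$, a common size range and $h_1(r)=h_2(r)=r$. Then \eqref{geom} holds, while $\Theta^*=\log^+\big(r^{\max}/(4r^{\min})\big)$. We make no claim about the critical case $\Theta=\Theta^*>0$.
\end{remark}

The main part of the proof shows that a solution with zero CLD, after convolution in time with a suitable short kernel, vanishes wherever its law is not linear. We use three classical facts, going back to Titchmarsh \cite{Titchmarsh}.
\begin{itemize}
\item[(T1)] If $K,\rho\in L^1(0,\delta)$ satisfy $K*\rho=0$ on $(0,\delta)$ and $0\in\supp K$, then $\rho=0$ on $(0,\delta)$.
\item[(T2)] For compactly supported measures on $\R$, convex hulls of supports add under convolution. In particular, these measures form an integral domain $\mathcal R$.
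\item[(T3)] If the convex hull of the support of a nonzero $u\in L^1(\R)$ has finite length $l$, then $\hat u(z)=\int e^{zy}u(y)\dd y$ has $(l/\pi+o(1))R$ zeros in $|z|\leq R$, counted with multiplicity.
\end{itemize}

\step{1}{A Volterra form of the output.}

Solutions depend on time only through $F$. In this section we may thus assume $F(t)=t\in[0,\Theta]$. For species $i$, we use the variable $x=\log(\eta_i^+r)\in[x_i^-,x_i^+]$, the logarithm of the largest semi-axis. We regard $\tau_i$ as a function of $x$ and set
\[
v_i(x)=\frac{h_i(r)}r=\frac1{\tau_i'(x)},
\qquad
u_i(t,x)=r^\sigma\psi_i(t,r)=|v_i(x)|^{-\sigma}U_i(t-\tau_i(x)),
\]
with $u_i=0$ outside $[x_i^-,x_i^+]$.

Let $\nu$ be the signed measure on $(0,\infty)$ describing the apparent radii $r\alpha_{\eta_i}^{-1/2}$ of the whole population. It has compact support and determines $\K\psi$. As observed in \cite{BS1}, the even Taylor coefficients of $\K\psi$ at $\ell=0$ are nonzero multiples of $\int s^{-2n}\dd\nu(s)$, $n\geq1$. By the Weierstrass theorem, $\K\psi=0$ if and only if $\nu=0$. Computing $e^{(\sigma-1)x}\nu([e^x,\infty))$, we find that $Q(t)=0$ is equivalent to
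\begin{equation}\label{volterra}
\sum_{i=1}^N\int_x^\infty a_{\eta_i}(y-x)\,u_i(t,y)\dd y=0\qquad\text{for all }x\in\R,
\end{equation}
where
\[
a_\eta(p)=(e^p/\eta^+)^{1-\sigma}\,P_\eta\big([\log\eta^+-p,\infty)\big).
\]
The function $a_\eta$ vanishes for $p<0$. By Lemma~\ref{lem:density}, it is a convergent power series in $\sqrt p$ for small $p>0$. We write $a_i=a_{\eta_i}$.

\begin{lemma}\label{lem:indep}
Let $\Pi_\eta$ be polynomials, indexed by finitely many distinct $\eta$. If $\sum_\eta\Pi_\eta(\partial_p)a_\eta=0$ as a distribution near $p=0$, then all the $\Pi_\eta$ are zero.
\end{lemma}

\begin{proof}
The exponential factor in $a_\eta$ only translates the polynomials. After removing it and differentiating once, we may replace $a_\eta$ by $\delta_0$ if $\eta=1$, and otherwise by \eqref{density} at $s=\eta^+e^{-p}$. For small $p>0$, the terms with $\eta>1$ involve integer powers of $p$ and those with $\eta<1$ involve half-integer powers. The two groups therefore vanish separately. Note that $\Lambda$ is positive and analytic on $(0,\infty)^2$.

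In the first group, suppose that some $\Pi_\eta$ is nonzero and take the least such $\eta>1$. The identity extends analytically to $0<p<\log\eta$. At the right end, the density of index $\eta$ is $(\log\eta-p)^{-1/2}$ times a nonvanishing analytic function. Its term is unbounded while the others are bounded, a contradiction.

In the second group, $s=e^{-p}$ and the identity extends to $0<s<1$. The expansion of the complete elliptic integral \cite[(19.12.2)]{DLMF} shows that
\[
\Lambda(\eta,s)+\frac{s^2}{2\eta}\,H(s^2/\eta^2)\log s,
\qquad H(z)={}_2F_1(\tfrac12,\tfrac32;2;z),
\]
is analytic at $s=0$. The coefficient of $\log s$ in the identity must vanish, that is,
\[
\sum_{\eta<1}\frac{1}{\eta\sqrt{1-\eta^2}}\,\Pi_\eta(-s\partial_s)\bigg[\frac{s^2H(s^2/\eta^2)}{\sqrt{1-s^2}}\bigg]=0 .
\]
Near $z=1$ we have $H=H_1+H_2\log(1-z)$, with $H_1,H_2$ analytic and $H_2(1)\neq0$ \cite[(15.8.10)]{DLMF}. Letting $s$ increase to the least $\eta$ with $\Pi_\eta\neq0$ again leaves exactly one unbounded term. So this group is trivial too. What remains is $\Pi_1(\partial_p)\delta_0=0$, whence $\Pi_1=0$.
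\end{proof}

\step{2}{Distinct velocities separate distinct shapes.}

\begin{lemma}\label{lem:det}
Let $S$ be a set of $n$ species with distinct eccentricities. Let $p_1,\dots,p_n\in C^1([0,\delta])$ satisfy $p_j(0)=0$ and $p_j'>0$, and assume that the numbers $w_j=p_j'(0)$ are distinct. Set
\[
K_{ji}(s)=a_i(p_j(s))\,p_j'(s)^{1-\sigma}.
\]
If $\rho_i\in L^1(0,\delta)$ satisfy $\sum_{i\in S}K_{ji}*\rho_i=0$ on $(0,\delta)$ for every $j$, then all the $\rho_i$ vanish on $(0,\delta)$.
\end{lemma}

\begin{proof}
Let $K$ be the determinant of $(K_{ji})$, with convolution as the product. Cramer's rule gives $K*\rho_i=0$. By (T1), it suffices to show that $0\in\supp K$.

The germs $a_i$ are linearly independent by Lemma~\ref{lem:indep}. Invertible column operations with constant coefficients reduce us to the case $a_i(p)\sim p^{\kappa_i}$, with distinct $\kappa_i\geq0$. Then $K_{ji}(s)\sim w_j^{\kappa_i+1-\sigma}s^{\kappa_i}$ as $s\to0^+$. With $\kappa=\sum_i(\kappa_i+1)$, the Beta integral yields
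\[
K(s)=\frac{\prod_i\Gamma(\kappa_i+1)}{\Gamma(\kappa)}\Big(\det\big(w_j^{\kappa_i+1-\sigma}\big)+o(1)\Big)s^{\kappa-1}.
\]
The last determinant is nonzero, since a nontrivial combination of $n$ distinct powers has at most $n-1$ positive zeros.
\end{proof}

By \eqref{distinct}, species that have the same velocity $v_i(x)$ at some point $x$ have distinct eccentricities. This is how the hypothesis on $S$ will be met.

\step{3}{The lower end of a linear piece.}

A \emph{plateau} of species $i$ is a maximal open interval on which $v_i$ is constant. Let $Z_i$ be the complement of the plateaus in $[x_i^-,x_i^+]$. It is compact and contains $x_i^\pm$.

Fix $\xi\in\R$ and let $D$ be the set of species having a plateau with lower end $\xi$. For $i\in D$, let $c_i$ be the velocity on that plateau, and normalize $\tau_i(\xi)=0$. Split $D$ into $D_0=\{i\in D:x_i^-=\xi\}$ and $D_1=D\setminus D_0$. If $i\in D_1$, then by continuity and maximality $v_i$ is constant on no interval $(\xi-\eps,\xi)$.

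For $x<\xi$ close to $\xi$, define $\mu_i^x\in\mathcal R$ by
\begin{equation}\label{mu}
(\mu_i^x*\omega)(t)=\int_x^\xi a_i(y-x)\bigg[\frac{\omega(t-\tau_i(y))}{|v_i(y)|^\sigma}-\frac{\omega\big(t-(y-\xi)/c_i\big)}{|c_i|^\sigma}\bigg]\dd y,
\end{equation}
the first term in the bracket being omitted if $i\in D_0$. This compares the true population below $\xi$ with the one obtained by prolonging the plateau. The support of $\mu_i^x$ lies within $O(\xi-x)$ of the origin.

\begin{lemma}\label{lem:rank}
If $D\neq\emptyset$, there are points $x_1,\dots,x_{|D|}<\xi$, arbitrarily close to $\xi$, such that $\det(\mu_i^{x_j})\neq0$ in $\mathcal R$.
\end{lemma}

\begin{proof}
Consider the span of the rows $(\mu_i^x)_{i\in D}$, $\xi-\eps<x<\xi$, over the fraction field of $\mathcal R$. These spaces are nested and finite-dimensional, so they coincide for all $\eps\leq\eps_0$ if $\eps_0$ is small. We also take $\eps_0$ so small that each $a_i$ is analytic on $(0,\eps_0)$. Suppose that the columns are dependent, and let $S_0\subset D$ be a minimal dependent set.

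The relation between the columns of $S_0$ is unique up to a scalar, and all its coefficients are nonzero. They can be taken to be the signed minors of $|S_0|-1$ rows, and these rows can be chosen with $x$ arbitrarily close to $\xi$. After mollification, we obtain for every $\delta>0$ nonzero functions $\rho_i\in C_c^\infty(-\delta,\delta)$, $i\in S_0$, such that
\begin{equation}\label{relation}
\sum_{i\in S_0}\mu_i^x*\rho_i=0\quad\text{on }\R,\qquad \xi-\eps_0<x<\xi .
\end{equation}
The number $\eps_0$ does not depend on $\delta$.

We first check that $S_0\not\subset D_0$. For $i\in D_0$, the ring homomorphism $\mu\mapsto\int e^{-t}\dd\mu(t)$ sends $\mu_i^x$ to a nonzero multiple of
\[
\int_0^pa_i(p-q)e^{q/c_i}\dd q,\qquad p=\xi-x .
\]
Extend these functions by zero to $p<0$, and suppose that a combination of them with coefficients $\lambda_i$ vanishes near $p=0$. Apply $\prod_c(\partial_p-1/c)$, where $c$ runs over the distinct values of the $c_i$. Lemma~\ref{lem:indep} gives, for each $\eta$, the polynomial identity
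\[
\sum_{i\in D_0,\ \eta_i=\eta}\lambda_i\prod_{c\neq c_i}(z-1/c)=0 .
\]
The $c_i$ in this sum are distinct by \eqref{distinct}, so all $\lambda_i$ vanish. Hence some maximal minor of the columns $D_0$ has a nonzero image, and these columns are independent.

Pick $i_0\in S_0\cap D_1$. Reversing time if necessary, assume $v_{i_0}>0$. For fixed $t<-\delta$, species of negative velocity do not contribute to \eqref{relation}. Each remaining term in the brackets of \eqref{mu} is a pulse in $y$ of width $O(\delta)$. It is either a \emph{true} pulse, centered at $\tau_i^{-1}(t)$, or a \emph{virtual} one, centered at $\xi+c_it$. Restrict $t$ to an interval $(-t_*,0)$ on which all these centers lie in $(\xi-\eps_0,\xi)$, and write $Y(t)=\tau_{i_0}^{-1}(t)$.

On a dense open set of times, the set of pulses centered at $Y(t)$ is locally constant. These pulses then all have velocity $Y'(t)$. Since $Y'$ is continuous and not constant, it takes infinitely many values on this dense set. We discard the values $c_i$, which excludes virtual pulses. By the pigeonhole principle, there are a set $S\ni i_0$ of $n$ species and times $t_1,\dots,t_n$ with distinct $Y'(t_j)$ such that, near each $t_j$, the pulses centered at $Y(t)$ are exactly the true pulses of $S$. These choices do not depend on $\delta$.

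Choose a small open interval $J_j\subset(\xi-\eps_0,\xi)$ around $Y(t_j)$, whose closure contains no other center at time $t_j$. Let $\delta$ be small and $|t-t_j|\leq2\delta$. The true pulses of $S$ are then compactly supported in $J_j$, and all other pulses are supported away from $\overline{J_j}$. The contribution of the latter to \eqref{relation} is analytic in $x\in J_j$. So the contribution of the former is analytic as well. It vanishes near the upper end of $J_j$, hence on all of $J_j$.

We evaluate it at $x=Y(t_j)$ and substitute $y=Y(t_j+s')$. With $p_j(s)=Y(t_j+s)-Y(t_j)$, this gives
\[
\sum_{i\in S}\int_0^{3\delta}K_{ji}(s')\rho_i(s-s')\dd s'=0,\qquad |s|\leq2\delta,\quad j=1,\dots,n .
\]
Lemma~\ref{lem:det}, applied to $\rho_i(\cdot-\delta)$ on $(0,3\delta)$, gives $\rho_{i_0}=0$, a contradiction.
\end{proof}

\step{4}{Filtering a solution with zero CLD.}

Let $U\in X$ have zero CLD. A \emph{filter} of width $\eps$ is a nonzero $\Delta\in C_c^\infty(-\eps,\eps)$. Replacing every $U_i$ by $\Delta*U_i$ convolves $u$ in time, and so preserves \eqref{volterra} for $\eps<t<\Theta-\eps$.

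We call a label \emph{removable} for species $i$ if it has a neighborhood $V$ such that $\Delta*U_i=0$ on $V$ for filters $\Delta$ of arbitrarily small width. Removable labels form an open set. We shall use two observations.
\begin{itemize}
\item[(a)] Given a compact set of removable labels for each species, there are fixed neighborhoods of these sets on which filters of arbitrarily small width annihilate all the $U_i$ at once. Indeed, take a finite cover, shrink it slightly, and convolve the corresponding filters. The result is nonzero by (T2).

\item[(b)] Let $I$ be an open time interval. Suppose that a filtered $u_i$ vanishes, for $t\in I$, on a fixed neighborhood of the closure of $Z_i\cap(\xi,\infty)$. Then it meets only finitely many plateaus above $\xi$. On $I\times(\xi,\infty)$ it is thus a finite sum of \emph{waves}, that is, smooth functions $W(x-ct)$ vanishing for large $x$. The contribution of finitely many waves to \eqref{volterra} has the form $\sum_c\Phi_c(x-ct)$, where the velocities $c$ are distinct and each term is again a wave. If this sum vanishes on $I\times(\xi,\infty)$, then so does each term: applying $\prod_{c'\neq c}(\partial_t+c'\partial_x)$ shows that $\Phi_c$ is a polynomial there, and it vanishes for large arguments.
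\end{itemize}

\begin{proposition}\label{prop}
For all $i$, all $t\in(0,\Theta)$ and all $x\in Z_i$, the label $t-\tau_i(x)$ is removable for species $i$.
\end{proposition}

\begin{proof}
Let $\mathcal B_i$ be the set of $(t,x)\in(0,\Theta)\times Z_i$ for which this fails. It is bounded, and closed in $(0,\Theta)\times\R$. The function
\[
b(t)=\max\Big\{x:(t,x)\in\bigcup\nolimits_i\mathcal B_i\Big\},\qquad\max\emptyset=-\infty,
\]
is therefore upper semicontinuous. We must show that $b\equiv-\infty$. Let $E=\bigcup_i\partial Z_i$, which is closed and nowhere dense.

\smallskip
\emph{Claim 1: every finite value of $b$ belongs to $E$.}
Suppose that $b(t_0)\in\R\setminus E$. Choose $J=(\xi',\xi)\ni b(t_0)$ such that each $Z_i$ either contains $\overline J$ or is disjoint from it. Let $A$ be the set of species of the first kind. For $i\in A$, the function $v_i$ is constant on no subinterval of $J$. Choose an open interval $I\ni t_0$, with $\overline I\subset(0,\Theta)$, such that $b<\xi$ on $\overline I$. By (a), we can filter so that each $u_i$ vanishes near $\overline I\times(Z_i\cap[\xi,\infty))$. By (b), on $I\times(\xi',\infty)$,
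\begin{equation}\label{cell}
\sum_{i\in A}\int_x^\infty a_i(y-x)(\mathbf 1_Ju_i)(t,y)\dd y+\sum_c\Phi_c(x-ct)=0 .
\end{equation}

Suppose that the functions $\mathbf 1_Ju_i$, $i\in A$, and $\Phi_c(x-ct)$ are not all zero on this set. Each is transported by its own velocity, and $u_i$ vanishes near $x=\xi$ for $i\in A$. So each function is nonzero during a subinterval of $I$, possibly empty, and during that time the upper end of its support follows a characteristic. We call this characteristic its front.

Pass to an open time interval on which the set of nonzero functions is fixed and nonempty. Near a time at which the number of highest fronts is minimal, the set of functions having the highest front is constant. Let $Y(t)$ be this common front. All these functions have velocity $Y'$ along $Y$. The set is therefore either a single $\Phi_c$ or a subset $S$ of $A$. The first case contradicts \eqref{cell} just below the front.

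In the second case, reverse time if necessary so that $Y'>0$. For $i\in S$ and nearby times $t,t'$, we have
\[
u_i(t,Y(t'))=Y'(t')^{-\sigma}\rho_i(t-t'),
\]
where $\rho_i$ vanishes to the left of $0$ and $0\in\supp\rho_i$. As $Y'$ is not constant, we can choose $|S|$ times $t_j$ with distinct $Y'(t_j)$. Evaluate \eqref{cell} at $(t_j+s,Y(t_j))$ for small $s>0$. Only the species of $S$ contribute, and we obtain the system of Lemma~\ref{lem:det} with $p_j(s)=Y(t_j+s)-Y(t_j)$. Hence $\rho_i=0$ near $0$, a contradiction.

Thus the filtered $u_i$, $i\in A$, vanish on $I\times J$. The filter can be arbitrarily short, so $(t_0,b(t_0))$ lies in no $\mathcal B_i$. This contradicts the definition of $b$.

\smallskip
\emph{Claim 2: $b$ has no finite local maximum, strict or not.}
Suppose that $b(t_0)=\xi$ and that $b\leq\xi$ near $\overline I\subset(0,\Theta)$, where $I\ni t_0$ is an open interval. We use the notation of Step 3 at the level $\xi$.

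Let $i\notin D$ and $\xi\in Z_i$. Then the labels $\overline I-\tau_i(\xi)$ are removable. Indeed, if $\xi=x_i^+$, then $U_i$ vanishes near them. Otherwise $\xi$ is a limit of points of $Z_i$ lying above it, and each of these labels crosses such a point at a time when $b\leq\xi$. Consequently $(t_0,\xi)\in\mathcal B_i$ for some $i\in D$.

By (a), we can filter so that, for $t\in I$, the function $u_i$ vanishes on a fixed neighborhood of $Z_i\cap[\xi,\infty)$ if $i\notin D$, and of $Z_i\cap(\xi,\infty)$ if $i\in D$. Both sets are compact. For $i\notin D$, set $\tilde u_i=u_i$. For $i\in D$, let $\tilde u_i$ equal $u_i$ above $\xi$, and $|c_i|^{-\sigma}(\Delta*U_i)(t-(x-\xi)/c_i)$ below $\xi$.

For some $\xi'<\xi$, all the $\tilde u_i$ are finite sums of waves on $I\times(\xi',\infty)$. Their contribution $\sum_c\Phi_c(x-ct)$ to \eqref{volterra} vanishes for $x>\xi$, because $\tilde u=u$ there. By (b), each $\Phi_c$ vanishes on $\{x-ct:t\in I,\ x>\xi\}$. Since $c\neq0$, this open half-line contains $\xi-ct_0$. The contribution of $\tilde u$ therefore vanishes on a full neighborhood of $(t_0,\xi)$, which does not depend on the filter. Subtracting it from \eqref{volterra} gives
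\[
\sum_{i\in D}(\mu_i^x*\Delta*U_i)(t)=0
\]
for $(t,x)$ in that neighborhood with $x<\xi$. By Lemma~\ref{lem:rank} and Cramer's rule, the filters $\det(\mu_i^{x_j})*\Delta$ annihilate every $U_i$, $i\in D$, on a fixed neighborhood of $t_0$. Their width is arbitrarily small, which contradicts $(t_0,\xi)\in\mathcal B_i$.

\smallskip
\emph{Conclusion.}
By Claim 2 and semicontinuity, $b(t_2)<\max\{b(t_1),b(t_3)\}$ whenever $t_1<t_2<t_3$ and $b(t_2)$ is finite. Suppose that $b(t_0)$ is finite. Then $b>b(t_0)$ on one whole side of $t_0$. After reversing time if necessary, the same inequality shows that $b$ is strictly increasing on $(t_0,\Theta)$.

Let $I\subset(t_0,\Theta)$ be a small interval around a continuity point of $b$. It is covered by the sets $T_i=\{t\in I:(t,b(t))\in\mathcal B_i\}$. Take $t,t'\in T_i$. The nonremovable label $t-\tau_i(b(t))$ reaches the point $b(t')\in Z_i$ at the time
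\[
t''=t-\tau_i(b(t))+\tau_i(b(t')),
\]
which lies in $(t_0,\Theta)$ if $I$ is small enough. Hence $b(t'')\geq b(t')$, and so $t''\geq t'$. Exchanging $t$ and $t'$ shows that $t-\tau_i(b(t))$ is constant on $T_i$. By Claim 1, $T_i$ lies in a translate of $\tau_i(E\cap[x_i^-,x_i^+])$, so it is nowhere dense. Finitely many such sets cannot cover $I$.
\end{proof}

\step{5}{Proof of Theorem~\ref{th:main}.}

\begin{proof}
If $\Theta<\Theta^*$, take a hidden profile of duration at least $\Theta$. Then $\psi_i(t,r)=e^{-\sigma ct}\varphi_i(e^{-ct}r)$ is a nonzero solution that stays away from $r_i^{\max}$. Its CLD is zero, because the kernel in \eqref{cld} depends only on $\ell/r$.

Conversely, let $U\neq0$ have zero CLD, and choose $k$ with $U_k\neq0$. Let $e_k=\min\supp U_k$ if $h_k>0$, and $e_k=\max\supp U_k$ otherwise. By the definition of $\mathcal L_k$, this label is interior to $[0,\Theta]-\tau_k([x_k^-,x_k^+])$. So $e_k=t_0-\tau_k(x_0)$ for some $t_0\in(0,\Theta)$ and $x_0\in(x_k^-,x_k^+)$. Let $I\ni t_0$ be any open interval with $\overline I\subset(0,\Theta)$. By (T2), every sufficiently short filter leaves $u_k$ nonzero on $I\times\R$.

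By Proposition~\ref{prop} and (a), one such filter makes every $u_i$ vanish near $\overline I\times Z_i$. For $t\in I$, we then have a finite decomposition
\[
u_i(t,x)=\sum_cW_{i,c}(x-ct),
\]
where $W_{i,c}(\cdot-ct)$ is smooth and compactly supported in the plateaus of velocity $c$. By (b), each family $(W_{i,c})_i$ satisfies \eqref{volterra} on its own. At least one of these families is nonzero, and it gives hidden profiles of every duration less than $|I|$. Letting $|I|\to\Theta$ yields $\Theta^*\geq\Theta$.
\end{proof}

\step{6}{Proofs of Theorem~\ref{th:two} and Corollary~\ref{cor}.}

\begin{proof}
Write $\chi_i(y)=e^y\varphi_i(e^y)$ and $C_i=[\log\eta_i^-,\log\eta_i^+]$. By Step 1, $\K\varphi=0$ is equivalent to
\begin{equation}\label{static}
P_{\eta_1}*\chi_1+P_{\eta_2}*\chi_2=0 .
\end{equation}
Every nonzero $w\in C_c^\infty(\R)$ gives the nonzero solution
\begin{equation}\label{commute}
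\chi_1=P_{\eta_2}*w,\qquad\chi_2=-P_{\eta_1}*w .
\end{equation}
The set $O_c$ of points $y$ such that $y+C_2\subset\log\Omega_1(c)$ and $y+C_1\subset\log\Omega_2(c)$ is an open interval. Its length is the $\log^+$ term in \eqref{formula}. Taking $w$ with small support near the appropriate end of $O_c$ proves that $\Theta^*\geq|O_c|/|c|$.

For the reverse inequality, we locate the zeros of $\hat P_\eta$. There are none if $\eta=1$. Otherwise, Lemma~\ref{lem:density} gives
\[
\hat P_\eta(z)=\int_0^1e^{\zeta q}q^{-1/2}g(q)\dd q,\qquad\zeta=z\log\eta,
\]
with $g$ smooth and positive on $[0,1]$. Write $q^{-1/2}g(q)$ as $g(0)q^{-1/2}$ plus an absolutely continuous function. We apply the asymptotic expansion of the error function \cite[(7.12.1)]{DLMF} to the first part. For the second, we integrate by parts and use the Riemann--Lebesgue lemma. As $|\zeta|\to\infty$ in either closed half-plane $\pm\operatorname{Im}\zeta\geq0$, this gives
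\[
\hat P_\eta(z)=\sqrt\pi\,g(0)(-\zeta)^{-1/2}(1+o(1))+g(1)\,\zeta^{-1}e^\zeta(1+o(1)).
\]
The large zeros thus satisfy
\[
\operatorname{Re}z=\frac{\log|z|}{2\log\eta}+O(1).
\]
Since $\eta_1\neq\eta_2$, the functions $\hat P_{\eta_1}$ and $\hat P_{\eta_2}$ have finitely many common zeros.

Now consider a hidden profile of rate $c$ and duration $d$. By \eqref{static} and (T2), both $\chi_i$ are nonzero, and the convex hulls $\Sigma_i$ of their supports satisfy $\Sigma_1+C_1=\Sigma_2+C_2$. Moreover $\hat\chi_1$ vanishes, with multiplicity, at all but finitely many zeros of $\hat P_{\eta_2}$. By (T3), $|\Sigma_1|\geq|C_2|$; this is trivial if $\eta_2=1$. Hence there is a nonempty compact interval $\Sigma$ with $\Sigma_1=\Sigma+C_2$, and then $\Sigma_2=\Sigma+C_1$. As the $\Omega_i(c)$ are intervals, $\Sigma+ct\subset O_c$ for $0\leq t\leq d$. So $d\leq|O_c|/|c|$, which proves \eqref{formula}.

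In the first part of Corollary~\ref{cor}, all the sets $\Omega_i(c)$ are empty, so $\Theta^*=0$. In the second part, $\Omega_1(c)\cap\Omega_2(c)$ contains an interval for some $c$. If $\eta_1,\eta_2$ are close to $1$, then \eqref{commute} gives a hidden profile supported in that interval.
\end{proof}

\begin{remark}
The filter cannot be omitted, since a solution with zero CLD may occupy regions where its law is not linear. Take $\sigma=0$, $h_1(r)=h_2(r)=r$, wide size ranges and a short time. Use \eqref{commute} with $w(y)=e^y$ on a long interval. Both PSDs are then nonzero constants on some interval of radii throughout the process. The laws can be modified at will inside that interval without changing the solution.
\end{remark}

\section{Back and forth observer}

We return to the original time $t\in[0,T]$. Let $\ell^{\max}=2\max_i\eta_i^+r_i^{\max}$, and let $\mathcal C(t):X\to L^2(0,\ell^{\max})$ map $U$ to $Q(t)$. It is an integral operator with bounded kernel, and it is continuous in $t$ for the Hilbert--Schmidt norm by dominated convergence. In terms of labels the state does not move. With a gain $\gamma>0$, one iteration of the BFN algorithm solves
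\begin{align*}
\partial_t\hat U&=-\gamma\,\mathcal C(t)^*\big(\mathcal C(t)\hat U-Q(t)\big)&&\text{from $0$ to $T$, and then}\\
\partial_t\hat U&=+\gamma\,\mathcal C(t)^*\big(\mathcal C(t)\hat U-Q(t)\big)&&\text{from $T$ back to $0$.}
\end{align*}
Let $\hat U^n$ be the estimate after $n$ iterations. The passage from approximate observability to convergence is known \cite{Haine,BASG}, and we recall the short argument.

\begin{theorem}
Assume \eqref{distinct} and $\Theta>\Theta^*$. Then $\hat U^n\to U$ in $X$ for all $U,\hat U^0\in X$ and all $\gamma>0$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the propagator of $\dot e=-\gamma\,\mathcal C^*\mathcal Ce$ from $0$ to $T$. The backward pass acts on the error by $\mathcal S^*$, so $\hat U^n-U=(\mathcal S^*\mathcal S)^n(\hat U^0-U)$. Furthermore,
\[
\|e(0)\|^2-\|\mathcal Se(0)\|^2=2\gamma\int_0^T\|\mathcal C(t)e(t)\|^2\dd t .
\]
Thus $\mathcal S^*\mathcal S$ is a nonnegative contraction. By the spectral theorem, its powers converge strongly to the projection onto its fixed vectors. If $e(0)$ is fixed, then $\mathcal Ce=0$, so $e$ is constant and has zero CLD. Theorem~\ref{th:main} gives $e(0)=0$.
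\end{proof}

\section{Conclusion}

For finitely many distinct spheroidal species with growth rates $f(t)h_i(r)$, where the $h_i$ are continuous and nowhere zero, observability can be lost only if two species have linear laws of the same rate on some intervals of sizes. When this happens, the minimal observation time is determined by a static problem, which we solved for two shapes when the linear regions are intervals. We have not decided the critical case $\Theta=\Theta^*>0$, nor found a closed form of $\Theta^*$ for three or more shapes. Our proof uses the common time factor $f$ in an essential way, and species driven by unrelated factors $f_i(t)$ would require a different argument.

\end{document}
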